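# DISTRIBUTIONALLY FAVORABLE OPTIMIZATION IN HIGH DIMENSIONS: OPTIMAL CONFIDENCE BOUNDS FOR THE WORST-CASE FCVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Favorable Conditional Value-at-Risk (FCVaR) protects a stochastic program from endogenous outliers by averaging only its cheapest scenarios. With $n$ decision variables and $N$ samples, Jiang and Xie showed that the worst-case FCVaR model estimates the true optimal value with error of order $\sqrt{n\log(nN)/N}$. Even for convex recourse functions, the objective is nonconvex and uniform convergence costs a factor $\sqrt n$. We show that the optimal value escapes this cost. For convex recourse functions satisfying a margin condition at the trimming quantile, the error of the same model at confidence level $1-\gamma$ is of order
$$N^{-1/2}\Big(\log^{1/4}\min\{n,N\}+\sqrt{\log(4/\gamma)}\Big).$$
In the Euclidean setting no estimator does better, so the fourth root of the logarithm is exact. If either convexity or the margin condition is dropped, every estimator incurs a power of $n$.

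**Key words.** Distributionally Favorable Optimization; Confidence Bounds; Minimax Rates

## 1 Introduction.

Let the Borel function $Q(x,\xi)\in(-\infty,+\infty]$ be the total cost of a decision $x\in\mathcal X$ in a scenario $\xi\in\mathcal U\subseteq\mathbb R^m$. The set $\mathcal X\subseteq\mathbb R^n$ is compact, with diameter at most $D$ in the norm $\|\cdot\|=\|\cdot\|_p$. Scenarios with very large or infinite cost are called endogenous outliers. To limit their influence, Jiang and Xie [10] fix $\varepsilon\in(0,1)$ and minimize
$$\mathbb P\text{-FCVaR}_{1-\varepsilon}[Q(x,\cdot)]=\sup_b\Big\{b+\frac1\alpha\,\mathbb E_{\mathbb P}\big(Q(x,\xi)-b\big)_-\Big\},\qquad \alpha:=1-\varepsilon,$$
where $(t)_-=\min\{t,0\}$. Let $v(x)$ denote this quantity under the true distribution $P$, and let $v^T=\min_{\mathcal X}v$.

Given the empirical distribution $\widehat P$ of $N$ i.i.d. samples, they minimize the worst-case FCVaR over the type-$\infty$ Wasserstein ball of radius $\theta\ge0$ around $\widehat P$. By [10, Theorem 4.1], the optimal value is
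$$v_W^*=\inf_{x\in\mathcal X}\widehat P\text{-FCVaR}_{1-\varepsilon}[\bar Q(x,\cdot)],\qquad \bar Q(x,\xi)=\sup_{\xi'\in\mathcal U:\ \|\xi'-\xi\|\le\theta}Q(x,\xi').\tag{1.1}$$
Their main guarantee [10, Theorem 4.3] is that each of the inequalities
$$v^T-L\theta\le v_W^*\le v^T+2L\theta\tag{1.2}$$
holds with probability $1-\gamma$ when $\theta=\mathcal O(1)N^{-1/2}\sqrt{n\log(nN)\log(1/\gamma)}$. This paper determines how small the radius can be.

Let $\beta(x)\in\mathbb R$ be the $\alpha$-quantile of $Q(x,\cdot)$ under $P$, and put
$$q_x=Q(x,\cdot)-\beta(x),\qquad f_x=(q_x)_-.$$
We write $Ph$ for the integral of a function $h$ of the scenario. Our first assumption is [10, Assumption 2], with Parts (ii) and (iii) stated in the form in which the proof there uses them.

**Assumption 1.** *There are $\sigma,L,\Delta,\ell>0$ such that, for every $x\in\mathcal X$:*

*(i) $P\exp\{(f_x-Pf_x)^2/\sigma^2\}\le e$;*

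*(ii) if $q_x(\xi)\le\Delta$, then $|Q(y,\xi)-Q(x,\xi)|\le L\|y-x\|$ for all $y\in\mathcal X$, and $\bar Q(x,\xi)\le Q(x,\xi)+L\theta$; and*

*(iii) $P\{q_x\le t\}\ge\alpha+\ell t$ and $P\{q_x\le-t\}\le\alpha-\ell t$ for $0<t\le\Delta$.*

Our main theorem uses two further conditions.

**Assumption 2.** *(i) (**Convexity**) The set $\mathcal X$ and the functions $Q(\cdot,\xi)$ are convex; and*

*(ii) (**Margin at the Quantile**) there is $\kappa>0$ such that, for all $x\in\mathcal X$ and $t>0$,*
$$P\{|q_x|\le t\}\le\kappa t+\sqrt{\kappa\,(v(x)-v^T)}.$$

Part (i) holds for the two-stage linear programs studied in [10]. Part (ii) is a margin condition in the spirit of [14]. It holds if the cost has a uniformly bounded density near its quantile, and it also permits atoms at suboptimal decisions.

### 1.1 Motivating Examples.

The first example shows that the theory of convex stochastic programs does not apply.

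**Example 1. Linear Recourse, Concave Objective.** Let $\mathcal X=[-1/2,1/2]$, $\varepsilon=1/2$ and $Q(x,\xi)=\xi_1+\xi_2x$. Here $\xi_1$ is uniform on $[-1,1]$ and $\xi_2$ is an independent random sign. Both assumptions hold, and $v(x)=-(1+x^2)/2$ is strictly concave. ⋄

The second shows that the constants in the assumptions need not depend on the dimension.

**Example 2. Noisy Costs with Infeasible Scenarios.** Let $\mathcal X$ be the Euclidean unit ball. With probability $\varepsilon/2$, the cost is $+\infty$, at a scenario farther than $\theta$ from all others. Otherwise the cost is $Q_0(x,\xi_0)+\zeta$, where $\zeta$ is an independent standard Gaussian variable. The function $Q_0$ is any $1$-Lipschitz function that is convex in $x$ and has values in $[-1,1]$. Near its quantile, the cost has a density bounded above and below. Both assumptions hold with constants depending only on $\varepsilon$. ⋄

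### 1.2 Literature Review.

Lee, Park and Shin [12] studied FCVaR under the name inverted CVaR and bounded its uniform estimation error by the Rademacher complexity of the losses. Related uniform bounds are given in [16] for L-statistics and in [13] for general risk functionals. The work [19] proves uniform convergence for interval CVaR, and [11] treats the computational complexity of distributionally favorable optimization. Feldman [8] showed that uniform deviations of convex Lipschitz losses can have order $\sqrt{n/N}$. Bounds of the Rademacher type therefore cannot remove the dimension, even in Example 2.

The closest result is due to Guigues, Juditsky and Nemirovski [9]. For convex expectation problems, which correspond to $\varepsilon=0$, they showed that the empirical optimal value has a dimension-free error. Their proof uses the tangent planes at a single minimizer, which do not suffice for a nonconvex objective.

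We borrow tangent minorants from [9]. From [6] we take the observation that the variance of the remainder above a tangent plane is controlled by its mean. We choose the points of tangency through a low-entropy decomposition of a measure, in the spirit of Austin [2] and Eldan [7]. We chain with entropies in place of covering numbers, as in [1]. Our lower bound uses the convex functions that Feldman [8] built from codes.

### 1.3 Summary of Contributions.

- Under Assumptions 1 and 2, with $1<p\le2$, the bounds (1.2) hold with
$$\theta=\mathcal O(1)\,N^{-1/2}\Big(\log^{1/4}\min\{n,N\}+\sqrt{\log(4/\gamma)}\Big)\tag{1.3}$$
(Theorem 3.5). The model (1.1) is unchanged, and the radius tends to zero uniformly in $n$.
- For $p=2$, this order is optimal among all estimators, jointly in $n$, $N$ and $\gamma$ (Theorem 4.1).
- Neither part of Assumption 2 can be removed (Proposition 4.2). Under Assumption 1 alone, the exact order at fixed confidence is $\sqrt{n/N}$ for $n\lesssim N$.

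**Organization.** Section 2 gives the bounds that need only Assumption 1. Section 3 proves the main theorem, Section 4 proves the lower bounds, and Section 5 states two open questions.

**Notation.** We put $u=\log(4/\gamma)>1$ and $\nu=P-\widehat P$. The dual norm is $\|\cdot\|_*$. We define
$$G(x,b)=\alpha b+P(Q(x,\cdot)-b)_-,\qquad F(x)=\sup_bG(x,b)=\alpha\beta(x)+Pf_x=\alpha v(x),$$
and set $F^*=\alpha v^T$ and $\phi(x)=F(x)-F^*$. Replacing $P$ by $\widehat P$ in $G$ gives $\widehat G$, and $\widehat F(x)=\sup_b\widehat G(x,b)$. Probability and expectation over the sample are $\Pr$ and $\mathbb E_N$. The constants $C,c>0$ may change from line to line. They depend only on $p,\varepsilon,\sigma,L,D,\Delta,\ell,\kappa$.

## 2 Confidence Bounds without Convexity.

Applying Assumption 1(ii) on the event $\{q_x\le0\}$ shows that $\beta$ is $L$-Lipschitz. Consequently $x\mapsto f_x(\xi)$ is $2L$-Lipschitz for every $\xi$, and $v$ has a minimizer $x^*$. The upper confidence bound involves only this decision.

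**Lemma 2.1.** *Suppose that Assumption 1 holds and $N\ge u/(\ell\Delta)^2$. With probability at least $1-3e^{-u}$,*
$$|\nu f_{x^*}|\le C\sqrt{u/N}\qquad\text{and}\qquad v_W^*\le v^T+L\theta+C\sqrt{u/N}.$$

*Proof.* By Assumption 1(i), the first inequality fails with probability at most $e^{-u}$. Put $t=\ell^{-1}\sqrt{u/N}\le\Delta$. By Assumption 1(iii) and Hoeffding's inequality, with probability at least $1-2e^{-2u}$,
$$\widehat P\{q_{x^*}\le-t\}\le\alpha\le\widehat P\{q_{x^*}\le t\}.$$
The concave $1$-Lipschitz function $\widehat G(x^*,\cdot)$ then has a maximizer within $t$ of $\beta(x^*)$. Hence $\widehat F(x^*)\le F^*-\nu f_{x^*}+t$.

On the same event, the $\lceil\alpha N\rceil$ cheapest samples satisfy $q_{x^*}\le\Delta$. Passing from $Q$ to $\bar Q$ raises each of their costs by at most $L\theta$. It therefore raises the empirical FCVaR by at most $L\theta$. ∎

For comparison with the main theorem, we record what standard chaining gives for the other bound.

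**Proposition 2.2.** *Under Assumption 1, there is an absolute constant $C'$ such that, with probability at least $1-\gamma$,*
$$v_W^*\ge v^T-\frac{C'\sigma}{\alpha}\sqrt{\frac{n\log(2+LD/\sigma)+u}{N}}.$$

*Proof.* Since $\bar Q\ge Q$, we have $\alpha v_W^*\ge\inf\widehat F$. Also $\widehat F(x)\ge\widehat G(x,\beta(x))\ge F^*-\nu f_x$.

Up to an absolute constant, the process $\sqrt N\nu f_x$ has sub-Gaussian increments in the metric $\min\{\sigma,L\|x-y\|\}$. This metric has diameter at most $\sigma$ and covering numbers at most $(1+2LD/t)^n$ at scale $t$. The claim follows from Dudley's tail bound [18, Theorem 8.1.6] and the sub-Gaussian bound for $\nu f_{x^*}$. ∎

## 3 Convex Recourse Removes the Dimension.

Throughout this section, Assumptions 1 and 2 hold and $1<p\le2$. The task is to bound $\inf\widehat F$ from below. By rescaling, we take $L=D=1$ for this purpose.

We first replace $Q$ by its Lipschitz envelope
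$$\widetilde Q(x,\xi)=\inf_{y\in\mathcal X}\{Q(y,\xi)+\|x-y\|\}.$$
For each $\xi$, this function is either identically $+\infty$ or convex and $1$-Lipschitz on $\mathbb R^n$. On $\mathcal X$ we have $\widetilde Q\le Q$.

Suppose $x\in\mathcal X$ and $\widetilde Q(x,\xi)<\beta(x)+\Delta$. Every sufficiently good point $y$ in the infimum has $Q(y,\xi)<\beta(y)+\Delta$, so Assumption 1(ii) gives $Q(x,\xi)\le Q(y,\xi)+\|x-y\|$. Thus $\widetilde Q(x,\xi)=Q(x,\xi)$.

It follows that the replacement preserves $\beta$, $f_x$, $F$ and Assumption 1(iii), and can only decrease $\widehat F$. From now on $Q$ denotes the envelope. We have
$$P\{|q_x|\le t\}\le C\big(t+\sqrt{\phi(x)}\big)\qquad(t\ge0),\tag{3.1}$$
$$F(x)-G(x,b)\ge c\,(b-\beta(x))^2\qquad(|b-\beta(x)|\le1).\tag{3.2}$$
Inequality (3.1) follows from Assumption 2(ii) for $t<\Delta$ and is trivial for $t\ge\Delta$. For (3.2), the left side is the integral of $|\alpha-P\{Q(x,\cdot)\le t\}|$ between $b$ and $\beta(x)$, so Assumption 1(iii) applies.

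Let $g_x(\xi)$ be the subgradient of $Q(\cdot,\xi)$ at $x$ of least Euclidean norm, and zero if the cost is infinite. Then $\|g_x\|_*\le1$. Define
$$\tilde f_{x,y}=\big(Q(x,\cdot)+\langle g_x,y-x\rangle-\beta(y)\big)_-,\qquad d_{x,y}=f_y-\tilde f_{x,y}.$$
Convexity and Lipschitz continuity give $0\le d_{x,y}\le2\|y-x\|$.

### 3.1 FCVaR Satisfies an Approximate Jensen Inequality.

In this subsection, $y$ is a random point of $\mathcal X$ with finitely many values. The symbol $\mathbb E$ averages over $y$, while $P$ integrates over an independent scenario. We put $x=\mathbb Ey$ and $\delta=\beta(y)-\beta(x)$. The *spread* of $y$ is
$$\operatorname{sp}_k(y)=\sup_{\|z\|_*\le1}\big(\mathbb E|\langle z,y-x\rangle|^k\big)^{1/k}.$$
In high dimensions, the spread can be far smaller than the typical distance $\|y-x\|$.

**Lemma 3.1.** *There is a constant $C_0$ such that $\operatorname{sp}_4(y)\le s$ implies*

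*(i) $\alpha\beta(x)+\mathbb EP(q_x+\langle g_x,y-x\rangle)_-\ge F^*+\phi(x)/2-C_0s^2$; and*

*(ii) $\mathbb E[\delta^2+Pd_{x,y}]\le C(s^2+\mathbb E\phi(y))$.*

*Proof.* Write $q=q_x$ and $Y=\langle g_x,y-x\rangle$. Choose $\pi:\mathcal U\to[0,1]$ with $\pi=1$ on $\{q<0\}$, $\pi=0$ on $\{q>0\}$ and $P\pi=\alpha$. Checking each sign of $q$ gives
$$(q+t)_-\ge (q)_-+\pi t-(|t|-|q|)_+\qquad(t\in\mathbb R).\tag{3.3}$$
Let $R=P(|Y|-|q|/2)_+$. For each fixed scenario, $Y$ has mean zero, and $|Y|>t$ has probability at most $s^4/t^4$. Fubini's theorem and (3.1) yield
$$\mathbb ER\le\int_0^\infty\min\{1,s^4/t^4\}\,P\{|q|\le2t\}\,dt\le C\big(s^2+s\sqrt{\phi(x)}\big)\le\frac{\phi(x)}2+C_0s^2.$$
Taking $t=Y$ in (3.3) proves Part (i).

By (3.2) and convexity, $F(y)\ge c\delta^2+\alpha\beta(x)+P(q+Y)_-$. Part (i) then gives
$$\mathbb E\delta^2+\phi(x)\le C(s^2+\mathbb E\phi(y)).\tag{3.4}$$
Taking $t=Y-\delta$ in (3.3) gives
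$$Pd_{x,y}\le F(y)-F(x)-P(\pi Y)+R+|\delta|\,P\{|q|\le2|\delta|\}.$$
The last term is at most $C(\delta^2+\phi(x))$ by (3.1). Taking expectations and using (3.4) proves Part (ii). ∎

The next lemma splits an increment of $f$ into a part with a small fourth moment and a possibly spiky part. The variance of the spiky part carries an extra factor $r$. This factor produces the exponent $1/4$ in the main theorem.

**Lemma 3.2.** *Suppose $\operatorname{sp}_8(y)\le s$. Put $r^2=\mathbb E\|y-x\|^2$ and $\chi=(\phi(y)-s^2)_+$. There are nonnegative functions $Z,S$ of $(y,\xi)$ such that*
$$|f_y-f_x|+|\delta|\le Z+S,\qquad \mathbb EPZ^4\le Cs^4,\qquad \mathbb EPS^2\le C(rs^2+\mathbb E\chi).$$

*Proof.* We may assume $r>0$.

**Step I.** Let $\eta\ge0$ be a function of $y$ with $\mathbb E\eta^2\le1$. Reweight the law of $y$ in proportion to $1+\eta$, and let $x'\in\mathcal X$ be the new mean. By the Cauchy–Schwarz inequality, $\|x'-x\|\le s$, and the new fourth moment of $\langle z,y-x\rangle$ is at most $2s^4$ for $\|z\|_*\le1$. Thus the new law has $\operatorname{sp}_4\le3s$.

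Apply Lemma 3.1(ii) to this law. Since $|\beta(x')-\beta(x)|\le s$ and $\phi(y)\le s^2+\chi$, we obtain
$$\mathbb E\big[\eta(\delta^2+Pd_{x',y})\big]\le C_1\big(s^2+\mathbb E[(1+\eta)\chi]\big),\tag{3.5}$$
where $C_1$ does not depend on $\eta$.

**Step II.** Take $\eta=\|y-x\|/r$, and put $S_1=\min\{d_{x',y},2\|y-x\|\}$. Since $r(1+\eta)\le2$, inequality (3.5) gives
$$\mathbb EPS_1^2\le2r\,\mathbb E[\eta Pd_{x',y}]\le C(rs^2+\mathbb E\chi).$$
Moreover $d_{x',y}\le S_1+2s$. The identity $f_y-f_x=d_{x',y}+(\tilde f_{x',y}-f_{x'})+(f_{x'}-f_x)$ therefore gives
$$|f_y-f_x|\le S_1+|\delta|+|\langle g_{x'},y-x\rangle|+6s.$$
We assign $S_1$ to $S$ and the last two terms to $Z$. It remains to split $|\delta|$.

**Step III.** Put $\zeta=(\delta^2-C_1\chi)_+$, so that $|\delta|\le\sqrt\zeta+\sqrt{C_1\chi}$. We assign the second term to $S$. If $\zeta$ is not identically zero, then (3.5) with $\eta=\zeta/(\mathbb E\zeta^2)^{1/2}$ gives
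$$(\mathbb E\zeta^2)^{1/2}=\mathbb E[\eta(\delta^2-C_1\chi)]\le C_1(s^2+\mathbb E\chi).$$
If $\mathbb E\chi\le s^2$, then $\mathbb E\zeta^2\le Cs^4$, and we assign $\sqrt\zeta$ to $Z$. Otherwise $\mathbb E\zeta\le C\,\mathbb E\chi$, and we assign it to $S$. ∎

### 3.2 Small Spread Costs Little Entropy.

We use two consequences of the uniform convexity and smoothness inequalities in [3]. For any $x_0$, the function $\psi(x)=\|x-x_0\|^2/(p-1)$ satisfies
$$\mathbb E\psi(y)-\psi(\mathbb Ey)\ge\mathbb E\|y-\mathbb Ey\|^2.\tag{3.6}$$
For independent random signs $\epsilon_i$ and vectors with $\|g_i\|_*\le1$,
$$\mathbb E\Big\|\sum_{i=1}^N\epsilon_ig_i\Big\|_*^2\le\frac N{p-1}.\tag{3.7}$$

**Lemma 3.3.** *Let $W$ be a random point of $\mathcal X$ with finite support, and let $s_k=2^{-k}$. There are successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ of its support, with $\mathcal A_0$ trivial, for which the following holds. Let $x_k=\mathbb E[W\mid\mathcal A_k]$, let $H_k$ be the Shannon entropy of $\mathcal A_k$, and put $\lambda_k=s_k\sqrt{H_k}$. Then:*

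*(i) conditionally on each cell of $\mathcal A_k$, we have $\operatorname{sp}_8(W)\le2s_k$;*

*(ii) $\mathbb E\|x_k-x_{k-1}\|^2\le r_k^2$ for numbers $r_k\ge0$ with $\sum_kr_k^2\le C$; and*

*(iii) $\sum_k\lambda_k^2\le C$ and $\lambda_k^2\le Cn2^{-k}$.*

*Proof.* Let $x_0=\mathbb EW$, and write $m_A$ for the mean of $W$ given $W\in A$. Part (i) is trivial for $k=0$.

To construct $\mathcal A_k$, start from $\mathcal A_{k-1}$. Suppose a cell $A$ has a subset $B$ of conditional probability $\pi\in(0,1)$ such that
$$\|m_B-m_A\|^2>s_k^2\log(e/\pi).$$
Then split $A$ into $B$ and $A\setminus B$. Repeat until no such subset exists. The process ends because the support is finite.

In a final cell $A$, take $B=\{\langle z,W-m_A\rangle>t\}$ with $\|z\|_*\le1$ and $t>0$. Since $B$ does not trigger a split, its conditional probability is at most $e^{1-t^2/s_k^2}$. Integrating both tails bounds the eighth moment by $48e\,s_k^8\le(2s_k)^8$. This proves Part (i).

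Put $r_k^2=\mathbb E\psi(x_k)-\mathbb E\psi(x_{k-1})$. Part (ii) follows from (3.6) and telescoping.

Splitting a cell of probability $a$ raises the entropy by at most $a\pi\log(e/\pi)$. By (3.6), it raises the mean of $\psi$ over the cell means by at least $a\pi\|m_B-m_A\|^2$. Hence $s_k^2(H_k-H_{k-1})\le r_k^2$, and
$$\lambda_k^2\le\sum_{i=1}^k4^{i-k}r_i^2.$$
This gives the first bound in Part (iii). Finally, Part (i) applied to each coordinate gives
$$r_i^2\le\mathbb E\psi(W)-\mathbb E\psi(x_{i-1})\le C\,\mathbb E\|W-x_{i-1}\|_1\le Cn2^{-i},$$
which yields the second bound. ∎

Entropy enters the proof through Bousquet's inequality [5], in the following form. Let $\mathcal H$ be a finite class with $|h|\le2$ and $Ph^2\le V$ for all $h\in\mathcal H$. With probability at least $1-e^{-t}$,
$$\max_{\mathcal H}\nu h\le2\,\mathbb E_N\max_{\mathcal H}\nu h+\sqrt{2Vt/N}+6t/N.\tag{3.8}$$

**Lemma 3.4.** *Let $\mathbb E$ denote expectation conditional on a sample event of probability at least $e^{-u}$. Let $J$ be a sample-dependent label with finitely many values, whose entropy under this conditional law is at most $H$. Let $\mathcal H_j$ be fixed finite classes of functions bounded in absolute value by $2$, with $\mathbb E_N\max_{h'\in\mathcal H_j}\nu h'\le R$. If a sample-dependent $h\in\mathcal H_J$ satisfies $\mathbb EPh^2\le V$, where $V>0$, then*
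$$\mathbb E\,\nu h\le2R+C\sqrt{V(H+u)/N}+C(H+u)/N.$$

*Proof.* Let $\pi_j>0$ be the conditional probabilities of the labels. For integers $i\ge1$, put $t_{j,i}=\log(1/\pi_j)+i$.

Let $U\ge0$ be the least number such that (3.8) holds, with variance bound $iV$ and $t=t_{j,i}+U$, for every nonempty class $\{h'\in\mathcal H_j:Ph'^2\le iV\}$. A union bound gives $\Pr\{U>t\}\le e^{-t}$, so $\mathbb EU\le u+1$.

Put $I=\max\{1,\lceil Ph^2/V\rceil\}$. Then $\mathbb EI\le2$ and $\mathbb E(t_{J,I}+U)\le H+u+3$. Apply (3.8) to the class indexed by $(J,I)$, take expectations, and use the Cauchy–Schwarz inequality. ∎

If the label determines $h$, we may take $R=0$. The only other classes we need are finite subsets of
$$\mathcal L_x=\big\{(q_x+\langle g_x,z\rangle-b)_--f_x:\ \|z\|\le1,\ |b|\le1\big\}.$$
For these, symmetrization and the contraction principle [4, Chapter 11] remove the $1$-Lipschitz map $(\cdot)_-$. By (3.7), we may then take
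$$R=2\big(1+(p-1)^{-1/2}\big)/\sqrt N.\tag{3.9}$$

### 3.3 Confidence Bounds of the Worst-case FCVaR.

**Theorem 3.5.** *(Confidence Bounds) Suppose that Assumptions 1 and 2 hold and $1<p\le2$. Let $\gamma\in(0,1)$ and $N\ge\log(4/\gamma)/(\ell\Delta)^2$. With probability at least $1-\gamma$,*
$$v^T-C\,\frac{\log^{1/4}\min\{n,N\}+\sqrt{\log(4/\gamma)}}{\sqrt N}\ \le\ v_W^*\ \le\ v^T+L\theta+C\sqrt{\frac{\log(4/\gamma)}N}.$$
*The constant $C$ does not depend on $n,m,N,\gamma$ or $\theta$. In particular, both inequalities in (1.2) hold with the radius (1.3).*

*Proof.* We use the normalization and the envelope introduced at the start of this section. Put $\Phi(x)=\widehat F(x)+\nu f_{x^*}$, and let $\varrho$ be any number such that
$$\Pr\{\inf\nolimits_{\mathcal X}\Phi<F^*-\varrho\}>e^{-u}.$$
We will show that
$$\varrho\le CN^{-1/2}\big(\log^{1/4}\min\{n,N\}+\sqrt u\big).\tag{3.10}$$
Since $\alpha v_W^*\ge\inf\widehat F$ and $4e^{-u}=\gamma$, the theorem then follows from Lemma 2.1.

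**Step I. A stopped martingale.** The function $\Phi$ is either continuous or identically $+\infty$. Hence there is a fixed finite set $\mathcal X_0\subseteq\mathcal X$ for which the event $\Omega=\{\min_{\mathcal X_0}\Phi<F^*-\varrho\}$ has probability at least $e^{-u}$. Let $W$ minimize $\Phi$ over $\mathcal X_0$, with ties broken in a fixed order.

From now on, $\mathbb E$ is conditional on $\Omega$. Apply Lemma 3.3 to the conditional law of $W$. The resulting partitions and cell means are deterministic.

Assumption 1(iii) implies $\ell\Delta\le1$, so $N\ge u$. Let $K\ge0$ be the largest integer with $4^K\le\sqrt{N/u}$. Put $A=16(1+C_0)$. Let $\tau$ be the first $k\le K$ with $\phi(x_k)>As_k^2$, and let $\tau=K$ if there is none. Define
$$y_k=x_{\min\{k,\tau\}},\qquad\Lambda=\mathbb E\phi(x_\tau).$$
The stopping rule gives
$$\mathbb Es_\tau^2\le\Lambda/A+s_K^2,\qquad\phi(y_k)\le As_k^2+\phi(x_\tau).\tag{3.11}$$

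Let $j\le k\le K$. On each cell of $\mathcal A_j$, the point $y_k$ has mean $y_j$ and $\operatorname{sp}_8(y_k)\le2s_j$. Indeed, on that cell it is either constant or a conditional expectation of $W$. Applying Lemma 3.1(ii) on each cell and using (3.11) gives
$$\mathbb E\big[(\beta(y_k)-\beta(y_j))^2+Pd_{y_j,y_k}\big]\le C(s_j^2+\Lambda).\tag{3.12}$$
Next apply Lemma 3.2 to $y_k$ on each cell of $\mathcal A_{k-1}$, with $s=\sqrt A\,s_k\ge2s_{k-1}$. By (3.11), $\chi\le\phi(x_\tau)$. Averaging over the cells and using Lemma 3.3(ii), we obtain
$$\begin{gathered}|f_{y_k}-f_{y_{k-1}}|+|\beta(y_k)-\beta(y_{k-1})|\le Z_k+S_k,\\ \mathbb EPZ_k^4\le Cs_k^4,\qquad\mathbb EPS_k^2\le C(r_ks_k^2+\Lambda).\end{gathered}\tag{3.13}$$

**Step II. Linearization at the stopping point.** Let $\varphi=(q_{x_\tau}+\langle g_{x_\tau},W-x_\tau\rangle)_-$. By convexity,
$$\widehat F(W)\ge\widehat G(W,\beta(x_\tau))\ge\alpha\beta(x_\tau)+\widehat P\varphi.$$
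Apply Lemma 3.1(i) to $W$ on each cell of $\mathcal A_k$ on which $\tau=k$. Using (3.11) and $s_K^2\le4\sqrt{u/N}$, we get
$$\mathbb E[\alpha\beta(x_\tau)+P\varphi]\ge F^*+\Lambda/4-C\sqrt{u/N}.$$
Since $\Phi(W)<F^*-\varrho$ on $\Omega$, it follows that
$$\varrho\le\mathbb E\,\nu(\varphi-f_{x^*})-\Lambda/4+C\sqrt{u/N}.\tag{3.14}$$

**Step III. The cost of one term.** We will write $\varphi-f_{x^*}$ as a sum of terms $h$, each determined by $W$ and satisfying $|h|\le2$. We say that a term has *level* $k\le K$ and *size* $w\le C$ if Lemma 3.4 applies to it with the cell of $\mathcal A_k$ as label and with
$$V=C(w^2s_k^2+\Lambda).$$
Since $H_k+u\le C4^ku$, the lemma gives
$$\mathbb E\,\nu h\le\frac C{\sqrt N}\big(\sqrt NR+w\lambda_k\big)+C\Big(s_k\sqrt{u/N}+2^k\sqrt{\Lambda u/N}+4^ku/N\Big).$$
We call $\sqrt NR+w\lambda_k$ the *cost* of the term.

There will be at most three terms of each level. By the choice of $K$, the remaining parts of these bounds sum to at most
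$$C\sqrt{u/N}+C\sqrt\Lambda\,(u/N)^{1/4}\le\Lambda/4+C\sqrt{u/N}.$$
The negative term in (3.14) absorbs $\Lambda/4$. Put $M=\min\{K,\lceil\log_2n\rceil\}$, so that $M\le C\log\min\{n,N\}$. To prove (3.10), it now suffices to find a decomposition of total cost at most $C(1+M^{1/4})$.

**Step IV. Terms of bounded total cost.** We start from
$$\varphi-f_{x^*}=(f_{y_0}-f_{x^*})+(\varphi-f_{x_\tau})+\sum_{k=1}^K(f_{y_k}-f_{y_{k-1}}).$$
The first term is deterministic. It has level $0$ and cost $0$.

The second term lies in $\mathcal L_{x_\tau}$, and its mean square is at most $4\,\mathbb Es_\tau^2$. By (3.11) it has level $K$ and size $1$. By (3.9) its cost is at most $C$.

By (3.13), the $k$th increment has level $k$, size $1$ and $R=0$. We use this bound for $k\le2$ and for $M<k\le K$. In the latter range $k>\log_2n$, so Lemma 3.3(iii) shows that these costs sum to at most $C$.

**Step V. The remaining increments.** Suppose $M>2$. Divide $\{3,\dots,M\}$ into consecutive blocks $\{j+1,\dots,j'\}$, starting at $j=2$, with $j'=\min\{\lfloor3j/2\rfloor,M\}$. There are $O(\log M)$ blocks. Within a block we keep the tangent plane at $y_j$ fixed. Writing $d_k=d_{y_j,y_k}$, so that $d_j=0$, we have
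$$f_{y_{j'}}-f_{y_j}=(\tilde f_{y_j,y_{j'}}-f_{y_j})+\sum_{k=j+1}^{j'}(d_k-d_{k-1}).$$

The first term lies in $\mathcal L_{y_j}$. Its absolute value is at most $|\langle g_{y_j},y_{j'}-y_j\rangle|+|\beta(y_{j'})-\beta(y_j)|$. By the spread bound and (3.12), it has level $j$ and size $1$. These terms cost at most $C\log M$ in total.

For the other terms, put
$$Z_k'=Z_k+|\langle g_{y_j},y_k-y_{k-1}\rangle|,\qquad T_k=d_k+d_{k-1}.$$
The point $y_j$ is constant on the cells of $\mathcal A_{k-1}$, so $\mathbb EP(Z_k')^4\le Cs_k^4$. By (3.12), $\mathbb EPT_k\le C(s_j^2+\Lambda)$. By (3.13) and the nonnegativity of $d_k$ and $d_{k-1}$,
$$|d_k-d_{k-1}|\le\min\{S_k+Z_k',\,T_k\}\le S_k+(Z_k')^{2/3}T_k^{1/3}.$$
Since $k\le3j/2$, we have $s_j^2\le s_k^{4/3}$. The inequalities of Hölder and Young give
$$\mathbb EP\big[(Z_k')^{4/3}T_k^{2/3}\big]\le Cs_k^{4/3}(s_j^2+\Lambda)^{2/3}\le C\big(s_k^{20/9}+\Lambda\big).$$
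Thus $d_k-d_{k-1}$ has level $k$, size $\sqrt{r_k}+s_k^{1/9}$ and $R=0$. By Lemma 3.3 and Hölder's inequality, the total cost of these terms is at most
$$\sum_{k=3}^M\big(\sqrt{r_k}+s_k^{1/9}\big)\lambda_k\le M^{1/4}\Big(\sum_kr_k^2\Big)^{1/4}\Big(\sum_k\lambda_k^2\Big)^{1/2}+C\le CM^{1/4}.$$
Since $\log M\le CM^{1/4}$, this proves (3.10). ∎

Three comments clarify the scope of Theorem 3.5.

(i) Taking $\theta=0$ gives the same accuracy for the plain empirical FCVaR model.

(ii) The constant depends on $L$ and $D$. The bound is uniform in $n$ when these and the other parameters stay bounded, as in Example 2.

(iii) Like [10, Theorem 4.3], the result concerns the optimal value. It does not bound the true cost of an empirical minimizer, which can be poor in high dimensions even without trimming [8, 9].

## 4 No Estimator Achieves a Better Rate.

Let $p=2$ and $\mu=\min\{\varepsilon,1-\varepsilon\}/2$. Consider all instances in dimension $n$ that satisfy Assumptions 1 and 2 with
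$$L=2,\quad D=\sigma=3,\quad\Delta=1,\quad\ell=\mu/2,\quad\kappa=36.$$
An estimator $\widehat v$ is any function of the $N$ samples, and it may depend on $\mathcal X$ and $Q$. We call an accuracy $\varrho$ *attainable* if some estimator satisfies $\Pr\{|\widehat v-v^T|\le\varrho\}\ge1-\gamma$ on all these instances.

**Theorem 4.1.** *(Optimality) Let $\gamma\le1/8$ and $N\ge\log(4/\gamma)/\ell^2$. Every attainable accuracy satisfies*
$$\varrho\ge c\,N^{-1/2}\Big(\log^{1/4}\min\{n,N\}+\sqrt{\log(4/\gamma)}\Big),$$
*where $c>0$ depends only on $\varepsilon$.*

*Proof.* Steps I–IV give the first term, and Step V gives the second.

**Step I. The instance.** Take $B$ blocks of coordinates, of dimensions $n_k\ge16\cdot4^k$ for $k=1,\dots,B$, with $\sum_kn_k\le n$. Put $r=B^{-1/2}$ and $a_k=r/\sqrt{n_k}$.

By the Varshamov–Gilbert bound [15, Lemma 4.7], there is a code $\mathcal Z_k\subseteq\{\pm a_k\}^{n_k}$ with at least $e^{n_k/8}$ elements and pairwise Hamming distances at least $n_k/4$. Its elements have norm $r$, and distinct elements have inner product at most $r^2/2$.

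Let $\mathcal X_k$ be the convex hull of $\mathcal Z_k$ and $[-a_k/2,a_k/2]^{n_k}$. Let $\mathcal X$ be the product of these sets and a ball of radius $1/2$ in any unused coordinates. We write $x^k$ for block $k$ of $x$. For $V\subseteq\mathcal Z_k$, define
$$T_V(x^k)=\max\Big\{0,\ \max_{z\in V}\frac{\langle z,x^k\rangle}r-\frac r2\Big\}\in[0,r/2].$$

Choose masses $m_k>0$ with $\sum_km_k\le\mu$, and put $\pi_k=m_ka_k/(4r)\le m_k$. The distribution $P_0$ has four kinds of scenarios.

- (a) With probability $\mu$, the cost is uniform on $[-1,1]$ and does not depend on $x$.
- (b) With probability $m_k$, the cost is $\pm x_i^k$, with a uniform coordinate $i$ and a uniform sign.
- (c) With probability $\pi_k$, the cost is $-2+T_V(x^k)$. The set $V$ contains each codeword independently with probability $1/2$.
- (d) The cost is $2$ with probability $\varepsilon-(\mu+\sum_km_k)/2$, and $-2$ with the remaining probability.

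These probabilities are nonnegative by the choice of $\mu$. Encode kind (a) by $\xi\in[-1,1]$ and the finitely many other scenarios by $10,20,30,\dots$. Then $Q$ is convex in $x$ and $1$-Lipschitz in each argument.

Kinds (a) and (b) are symmetric about zero. Hence $\beta\equiv0$, and Assumption 1 holds. This remains true for any law of $V$.

**Step II. The optimal values.** Put $\delta_k=1-\|x^k\|_1/(n_ka_k)\in[0,1]$. Since $\beta\equiv0$,
$$F(x)=\text{const}+\sum_k\Big(\frac{m_ka_k\delta_k}2+\pi_k\,\mathbb ET_V(x^k)\Big),$$
where $\mathbb E$ averages over $V$.

The inequality $t^2\ge2|t|-1$ gives $\|x^k\|^2\ge r^2(1-2\delta_k)$. Writing $x^k$ as a convex combination gives
$$\|x^k\|^2\le\max\Big\{r^2/2,\ \max_{z\in\mathcal Z_k}\langle z,x^k\rangle\Big\}.$$
A maximizing codeword belongs to $V$ with probability $1/2$. Therefore, under $P_0$,
$$\mathbb ET_V(x^k)\ge r/4-r\delta_k,\tag{4.1}$$
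with equality at every codeword. So every tuple of codewords is optimal, and
$$\phi(x)\ge\frac14\sum_km_ka_k\delta_k.\tag{4.2}$$

Suppose that
$$n_k\le16N\pi_k\quad\text{for all }k,\tag{4.3}$$
and put $\eta_k=\frac18\sqrt{n_k/(N\pi_k)}\le\frac12$. For $z=(z^k)\in\prod_k\mathcal Z_k$, obtain $P_z$ from $P_0$ by lowering the probability that $z^k\in V$ to $1/2-\eta_k$ in each block.

This lowers $\mathbb ET_V(x^k)$ by at most $\eta_kr/2$, and by exactly that amount at $x^k=z^k$. Hence (4.2) also holds under $P_z$, and $v^T$ decreases by exactly
$$\Gamma=\frac r{2\alpha}\sum_k\pi_k\eta_k=\frac r{16\alpha}\sum_k\sqrt{\frac{\pi_kn_k}N}.$$

**Step III. The instances cannot be distinguished.** On scenarios of kind (c) in block $k$, the density $dP_z/dP_0$ equals $1-2\eta_k$ if $z^k\in V$ and $1+2\eta_k$ otherwise. On all other kinds it equals $1$. Thus
$$P_0\Big[\frac{dP_z}{dP_0}\frac{dP_{z'}}{dP_0}\Big]=1+\sum_k4\pi_k\eta_k^2\,\mathbb I(z^k=z'^k).$$
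Let $\overline P$ be the average of $P_z^N$ over all $z$. Since $4N\pi_k\eta_k^2=n_k/16$,
$$1+\chi^2(\overline P,P_0^N)\le\prod_k\Big(1+\frac{e^{n_k/16}}{|\mathcal Z_k|}\Big)\le\exp\Big(\sum_{k\ge1}e^{-4^k}\Big)<1.02.$$
The total variation distance is therefore below $0.1$. An attainable $\varrho<\Gamma/2$ would give a test between these two laws with total error at most $2\gamma\le1/4$, which is impossible. Provided the instances belong to the class, we conclude that
$$\varrho\ge\frac r{32}\sum_k\sqrt{\frac{\pi_kn_k}N}.\tag{4.4}$$

**Step IV. The margin condition.** Choose $n_k=16\cdot4^k$ and $m_k=\mu a_k$. Then $\sum_km_k\le\mu$ and $\pi_kn_k=\mu r/4$.

Let $0<t<1$. Only kinds (a) and (b) contribute to $P\{|q_x|\le t\}$, and kind (a) contributes $\mu t$. The blocks with $a_k\le2t$ have total mass at most $4\mu t$.

In any other block, at most a fraction $2\delta_k$ of the coordinates satisfy $|x_i^k|\le t$. Such a block contributes at most $2m_k\delta_k\le m_ka_k\delta_k/t$. By (4.2), under $P_0$ and under every $P_z$,
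$$P\{|q_x|\le t\}\le2t+4\phi(x)/t.$$
This bound is trivial for $t\ge1$. Applying it at $t+\sqrt{\phi(x)}$ gives $P\{|q_x|\le t\}\le2t+6\sqrt{\phi(x)}$. Since $\phi(x)\le v(x)-v^T$, Assumption 2(ii) holds with $\kappa=36$.

Inequality (4.4) now reads
$$\varrho\ge\frac{\sqrt\mu}{64}\,\frac{Br^{3/2}}{\sqrt N}=\frac{\sqrt\mu}{64}\,\frac{B^{1/4}}{\sqrt N}.$$
The requirements on $B$ are $\sum_kn_k\le n$ and, by (4.3), $n_B^2\le4\mu N/\sqrt B$. They allow $B\ge c\log\min\{n,N\}$ once $\min\{n,N\}$ exceeds a constant depending on $\varepsilon$.

**Step V. The confidence term.** Remove kind (b) by setting all $m_k=0$. Replace kind (c) by a group of mass $\mu$ with cost either $-2$ or $-3/2$. The cost no longer depends on $x$, so this instance exists in every dimension, and it satisfies both assumptions.

Compare the laws under which the first of these two costs has conditional probability $1/2$ and $(1+\eta)/2$, where
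$$\eta^2=\frac{\log(1/(4\gamma))}{2\mu N}\le1.$$
Their optimal values differ by $\mu\eta/(4\alpha)$. The Kullback–Leibler divergence between the sample laws is at most $N\mu\eta^2$. By the Bretagnolle–Huber inequality [17, Chapter 2], every test has total error at least $\frac12e^{-N\mu\eta^2}=\sqrt\gamma>2\gamma$. Hence
$$\varrho\ge\frac{\mu\eta}8\ge c\sqrt{\frac{\log(4/\gamma)}N}.$$
This bound also covers the first term when $\min\{n,N\}$ is bounded. Together with Step IV, it proves the theorem. ∎

The same construction with a single block shows that both parts of Assumption 2 are needed.

**Proposition 4.2.** *Let $\gamma\le1/8$ and $n\ge64$.*

*(i) If Assumption 2(ii) is dropped from the class and $n\le(4\mu N)^{2/3}$, then every attainable accuracy satisfies $\varrho\ge\frac{\sqrt\mu}{64}\,n^{1/4}/\sqrt N$.*

*(ii) If convexity of $Q(\cdot,\xi)$ is dropped instead and $n\le16\mu N$, then every attainable accuracy satisfies $\varrho\ge\frac{\sqrt\mu}{32}\sqrt{n/N}$.*

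*Proof.* Take $B=1$ and $n_1=n$. For Part (i), set $m_1=\mu$, so that $\pi_1=\mu/(4\sqrt n)$. Then (4.3) holds, and (4.4) gives the claim.

For Part (ii), set $m_1=0$ and $\pi_1=\mu$, and change the cost of kind (c) to $-3+\delta_1+T_V(x)$. This cost is $2$-Lipschitz in $x$ and lies in $[-3,-3/2]$. Assumption 1 still holds. Assumption 2(ii) holds because only kind (a) has costs in $[-1,1]$.

By (4.1), every codeword is optimal under $P_0$. The computation of $\Gamma$ and Step III are therefore unchanged, and (4.4) applies. ∎

Part (ii) matches Proposition 2.2. Under the hypotheses of [10] alone, the factor $\sqrt n$ cannot be removed.

## 5 Conclusion.

For convex recourse with a margin at the quantile, the nonconvexity caused by trimming increases the error of the optimal value only by a factor $\log^{1/4}\min\{n,N\}$. The worst-case FCVaR model attains this rate, and in the Euclidean setting no estimator improves on it.

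Two questions remain open. Our lower bound uses atoms at suboptimal decisions, so we do not know whether the logarithm persists when the density near the quantile is uniformly bounded. We also do not know whether a decision can be found whose true cost is optimal to the same accuracy.
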